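# Recovering subpopulations in survival regression with dependent neutral to the right priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the survival regression model of Riva-Palacio, Leisen and Griffin (2022) can locate unknown subpopulations. We take two latent risks forming a gamma-directed compound random measure whose scores $(v_1,v_2)$ have all positive and negative moments. The data have positive hazards, finite follow-up and censoring independent of the covariate. Suppose that each side of an unknown threshold receives an unknown mixture of the two risks. We show that the posterior of the threshold is consistent for every pair of distinct survival curves if and only if $v_1\neq v_2$ with positive probability, $\mathbb E(v_1/v_2)\ge1$ and $\mathbb E(v_2/v_1)\ge1$. It then contracts at the optimal rate $1/n$. Suppose instead that each side receives a single risk, as in the original simulation study, and that the prior on the threshold covers the covariate median. Then the posterior is inconsistent, under every hyperprior on exchangeable scores, whenever the subpopulation with the higher hazard remains the majority of those at risk.

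*Keywords:* Bayesian nonparametrics, Survival Analysis, Compound Random Measures, Change Points.

## 1 Introduction

A common aim of a survival study is to divide patients into groups with different prognoses, for example by finding a critical value of a biomarker. Within the Cox (1972) model, Pons (2003) estimated such a threshold at rate $1/n$. Kosorok and Song (2007) extended this to transformation models, and Takeishi (2021) studied splits by hyperplanes. These methods specify how the hazards of the groups are related. The nonparametric change point estimators of Carlstein (1988), Dümbgen (1991) and, for censored data, Stute (1996) avoid this by maximizing a distance between empirical distributions.

A Bayesian analysis compares splits through their marginal likelihoods. Payne et al. (2022) do so with smooth random hazards and obtain consistency of the fitted densities. The conjugate alternative is the neutral to the right (NTR) prior of Doksum (1974), which was extended to Cox regression by Kim and Lee (2003) and to several samples by Epifani and Lijoi (2010) and Riva-Palacio and Leisen (2018). NTR priors select discrete distributions, so their marginal likelihoods can mislead when the data are continuous. The closest earlier work on this point is Petrone and Raftery (1997). They showed that, when all observations are distinct, products of Dirichlet processes push the posterior of an unknown partition towards groups of equal size.

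Riva-Palacio, Leisen and Griffin (2022), henceforth RLG, introduced the generalized additive neutral to the right regression (GANTR) model and used it to look for subpopulations. Their threshold simulation and their melanoma analysis both take the form

$$S_x(t)=\exp\{-w(x)\mu_1(0,t]-(1-w(x))\mu_2(0,t]\},\tag{1}$$

where $(\mu_1,\mu_2)$ is a compound random measure and the weight function $w$ is unknown. Their main text has no large-sample result for the subpopulations found in this way. It refers to a supplement on asymptotics, which we have not seen.

In this paper we determine which score distributions allow (1) to find two subpopulations whatever their survival curves. We work with a gamma directing measure, scores with all moments, positive hazards, finite follow-up and censoring independent of the covariate. If $w$ takes an unknown value on each side of a threshold, two inequalities on the scores are necessary and sufficient, and they give the rate $1/n$. Every exchangeable score distribution with $v_1\not\equiv v_2$ satisfies them, and the Cox NTR model does not. For splits from a Vapnik–Chervonenkis (VC) class with enough prior mass near the truth, $O(\log n)$ individuals are misclassified. If the two values of $w$ are fixed at 1 and 0, as in the simulation of RLG, exchangeable scores miss a high-risk majority.

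The rate $1/n$ is familiar from the frequentist work above, and our local analysis follows the random walk argument used there. What is new, to our knowledge, is that a fixed NTR prior attains it with only two extra parameters, without smoothness or a model for the hazard ratio, and that the score distributions which do so can be characterized.

The paper is organized as follows. Section 2 recalls compound random measures and Section 3 specifies the model. Section 4 contains the results, Section 5 gives examples and Section 6 concludes. Proofs are in the supplementary material that follows Section 6.

## 2 Preliminaries

Let $\sum_i z_i\delta_{y_i}$ be a gamma completely random measure on $\mathbb R^+$ with Lévy intensity $\gamma s^{-1}e^{-\alpha s}\,ds\,dy$, where $\alpha,\gamma>0$ are fixed. Let $(v_{1,i},v_{2,i})$ be i.i.d. scores with law $H$ on $(0,\infty)^2$. The measures $\mu_j=\sum_i v_{j,i}z_i\delta_{y_i}$, $j=1,2$, form a compound random measure (Griffin and Leisen, 2017). Its Laplace exponent on $(0,t]$ is $t\psi$, where

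$$\psi(\boldsymbol r)=\gamma\,\mathbb E_H\log\big(1+\langle \boldsymbol r,\boldsymbol v\rangle/\alpha\big).$$

We do not require $H$ to have a density. A constant score turns (1) into a Cox NTR model.

**Condition 1.** $\mathbb E_H(v_j^k+v_j^{-k})<\infty$ for $j=1,2$ and every $k\ge1$.

We assume this throughout. The scores will enter through the smooth concave function

$$\varphi(q)=\mathbb E_H\log\{qv_1+(1-q)v_2\},\qquad q\in[0,1].$$

**Definition 1.** The score distribution $H$ is *balanced* if $H(v_1\ne v_2)>0$, $\mathbb E_H(v_1/v_2)\ge1$ and $\mathbb E_H(v_2/v_1)\ge1$.

We have $\varphi'(0)=\mathbb E_H(v_1/v_2)-1$ and $\varphi'(1)=1-\mathbb E_H(v_2/v_1)$. Hence $H$ is balanced exactly when $\varphi''<0$ and $\varphi'$ vanishes somewhere in $[0,1]$. If $H$ is exchangeable then $\varphi(q)=\varphi(1-q)$, so $H$ is balanced unless $v_1=v_2$ almost surely.

## 3 Survival regression model

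We observe $\mathcal D=\{(T_i,J_i,X_i)\}_{i=1}^n$, where $T_i=\min\{Y_i,C_i\}$ and $J_i=\mathbb 1\{Y_i\le C_i\}$. The symbols $\mathbb P$ and $\mathbb E$ refer to the following sampling distribution.

**Condition 2.** The triples $(X_i,Y_i,C_i)$ are i.i.d., and:

i) The covariate space is partitioned into $A_1,\dots,A_K$, with $K\ge2$ and $p_k=\mathbb P(X\in A_k)>0$.

ii) Given $X=x\in A_k$, $Y$ has survival function $S_k$ and a hazard $\lambda_k$ that is integrable and almost everywhere positive on $[0,\tau]$. The $S_k$ are distinct on $[0,\tau]$.

iii) $C$ is independent of $(X,Y)$, with $C\le\tau$ and $\mathbb P(C=\tau)>0$.

This is also assumed throughout. The hazards may be discontinuous and may cross any number of times.

A *weight* is a measurable function $w$ of the covariate with values in $[0,1]$. Put $\boldsymbol f_i=(w(X_i),1-w(X_i))$ and $\boldsymbol R(t)=\sum_{i:T_i\ge t}\boldsymbol f_i$. Almost surely no death is tied with another observation, and the marginal likelihood in Proposition 1 of RLG becomes

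$$l(w)=\exp\Big\{-\int_0^\tau\psi(\boldsymbol R(t))\,dt\Big\}\prod_{i:J_i=1}\big\{\psi(\boldsymbol R(T_i))-\psi(\boldsymbol R(T_i)-\boldsymbol f_i)\big\}.\tag{2}$$

For any $H$, this follows by differentiating the prior predictive joint survival function, which is the first factor, in the uncensored times. A prior $\Pi$ on $w$ gives the posterior $\Pi(dw\mid\mathcal D)\propto l(w)\Pi(dw)$. Classes of weights and of sets are assumed to be pointwise measurable.

**Definition 2.** A *mixed split* is a weight $w_{A,u}=u_1\mathbb 1_A+u_2\mathbb 1_{A^c}$, where $u=(u_1,u_2)$ has the uniform prior on $[0,1]^2$, independently of the set $A$. A *pure split* is a weight $\mathbb 1_A$.

**Definition 3.** In the *threshold problem*, $X$ is uniform on $(0,1)$, $K=2$ and $A_1=(0,\beta_0]$. The candidate sets are $(0,\beta]$. The prior of $\beta$ has a continuous positive density on a compact interval $I\subset(0,1)$, with $\beta_0$ in its interior.

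Any real covariate with a continuous distribution is uniform on its quantile scale.

## 4 Posterior characterization

Let $R(t)=\#\{i:T_i\ge t\}$, and define the sample and population averages of the weight over the risk set,

$$\hat w(t)=\frac1{R(t)}\sum_{i:T_i\ge t}w(X_i),\qquad \bar w(t)=\mathbb E\{w(X)\mid T\ge t\}.$$

For $\omega,q\in[0,1]$ put

$$h(\omega,q)=\mathbb E_H\frac{\omega v_1+(1-\omega)v_2}{qv_1+(1-q)v_2}=1+(\omega-q)\varphi'(q),\qquad L=\log h,$$

and set

$$\ell_n(w)=\sum_{i=1}^nJ_i\,L\big(w(X_i),\hat w(T_i)\big),\qquad M(w)=\mathbb E\big[J\,L\big(w(X),\bar w(T)\big)\big].$$

Both vanish when $w$ is constant.

**Proposition 1.** *There is a statistic $\kappa_n$, depending on neither $w$ nor $H$, such that almost surely*

$$\sup_w|\log l(w)-\kappa_n-\ell_n(w)|=O(1),$$

*where the supremum is over all weights. On any Glivenko–Cantelli class of weights, $\sup_w|n^{-1}\ell_n(w)-M(w)|\to0$ almost surely.*

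For constant scores, $\ell_n$ is a Cox log partial likelihood, and the connection with the gamma process goes back to Kalbfleisch (1978). For random scores, each factor of the partial likelihood is averaged over $H$ separately. We analyse $M$ with the following identity.

**Lemma 1.** *For every weight $w$ and every $G\in C^1[0,1]$,*

$$\mathbb E\big[J\{w(X)-\bar w(T)\}G'(\bar w(T))\big]=G(\bar w(0))-\mathbb E\,G(\bar w(T)).$$

For $u\in[0,1]^K$ write $w_u=\sum_ku_k\mathbb 1_{A_k}$, and let $U^*$ be the set of maximizers of $u\mapsto M(w_u)$.

**Theorem 1.** *Let $H$ be balanced. Suppose that $\Pi$ is carried by a Glivenko–Cantelli class of weights and gives positive mass to every $L^1(\mathbb P)$ neighbourhood of every $w_u$. Then $U^*$ is compact and contains no vector whose entries are all equal. For every $\varepsilon>0$ there is $c>0$ such that, almost surely for all large $n$,*

$$\Pi\Big(\min_{u\in U^*}\mathbb E|w(X)-w_u(X)|>\varepsilon\;\Big|\;\mathcal D\Big)\le e^{-cn}.$$

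In the limit, the posterior neither cuts through a true subpopulation nor declares the population homogeneous. When $K=2$ this identifies the partition. The next theorem is our main result.

**Theorem 2.** *Consider the threshold problem with mixed splits, and fix $\beta_0$ and the censoring distribution. The following are equivalent.*

*i) $H$ is balanced.*

*ii) For every pair $S_1,S_2$ allowed by Condition 2 and every $\varepsilon>0$, $\Pi(|\beta-\beta_0|>\varepsilon\mid\mathcal D)\to0$ in probability.*

*iii) For every such pair and every sequence $s_n\to\infty$, $\Pi(|\beta-\beta_0|>s_n/n\mid\mathcal D)\to0$ in probability.*

The rate cannot be improved even if $S_1$ and $S_2$ are known. With probability tending to $e^{-1}$ no covariate lies in $(\beta_0,\beta_0+1/n]$, and the data then cannot distinguish the two endpoints.

For general splits, let $N_A=\#\{i\le n:X_i\in A\triangle A_1\}$. Up to exchanging the two labels, $A$ misclassifies $\min\{N_A,n-N_A\}$ individuals.

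**Theorem 3.** *Let $K=2$ and let $H$ be balanced. Use mixed splits with $A$ in a VC class, and suppose that $\Pi\{A:\mathbb P(X\in A\triangle A_1)\le1/n\}\ge n^{-\rho}$ for some $\rho>0$ and all large $n$. Then there is a constant $B_0$ such that*

$$\Pi\big(\min\{N_A,n-N_A\}>B_0\log n\mid\mathcal D\big)\to0\quad\text{in probability}.$$

We turn to pure splits. If the scores are exchangeable and not almost surely equal, then $h(1,q)<1<h(0,q)$ for $1/2<q<1$. The model therefore expects the larger group at risk to have the lower hazard. The next lemma gives two consequences.

**Lemma 2.** *Let $H$ be exchangeable.*

*i) If $1/2\le\bar w(t)\le\bar w(0)$ for all $t\le\tau$, then $M(w)\le0$.*

*ii) If $H(v_1\neq v_2)>0$, $\bar w(0)=1/2$ and $\bar w$ is not constant, then $M(w)>0$.*

**Theorem 4.** *Consider the threshold problem with pure splits and $1/2$ in the interior of $I$. Independently of $\beta$, give $H$ any hyperprior on exchangeable laws satisfying Condition 1 that is not concentrated on laws with $v_1=v_2$. Suppose that $\lambda_1\ge\lambda_2$ on $[0,\tau]$ and that*

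$$\beta^*:=\frac12\Big\{\beta_0+(1-\beta_0)\frac{S_2(\tau)}{S_1(\tau)}\Big\}<\beta_0.$$

*Then there is $c>0$ such that $\Pi(\beta\ge\beta^*\mid\mathcal D)\le e^{-cn}$, almost surely for all large $n$.*

The inequality $\beta^*<\beta_0$ says that $A_1$ is still a strict majority of those at risk at time $\tau$. For the excluded hyperpriors, the posterior of $\beta$ equals its prior. The proof also shows that a joint maximizer of the marginal likelihood in $(\beta,H)$ eventually has $\beta<\beta^*$.

## 5 Examples

### 5.1 Lognormal scores

Let the scores be bivariate lognormal, with $\log(v_1/v_2)$ of mean $m$ and variance $s^2$. Then $H$ is balanced exactly when $s>0$ and $|m|\le s^2/2$. The case $s=0$ is the Cox NTR model, which is never balanced.

The bivariate $\delta$-LogNormal scores of RLG are exchangeable, have a density and satisfy Condition 1. Theorems 1–3 apply to each fixed $\delta$, and Theorem 4 applies to every prior on $\delta$.

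### 5.2 A high-risk majority

Take $\beta_0=0.8$, $S_1=S_2^2$ and $S_2(\tau)=1/2$. The hazards are proportional with ratio two, and $\beta^*=0.6$. With pure splits and $\delta$-LogNormal scores, the posterior probability of $\beta\ge0.6$ decays exponentially, even when $\delta$ is learned. With mixed splits and any fixed $\delta$, the posterior contracts around $0.8$ at rate $1/n$.

The threshold simulation in Section 5.1 of RLG uses pure splits and recovers the threshold accurately. Its covariate is symmetric about 1 and its true threshold is 1. That threshold is the median, so the experiment falls outside Theorem 4.

### 5.3 Hyperplanes and flexible weights

Let $X$ have a bounded density with bounded support in $\mathbb R^p$, and let $A_1=\{x:\langle\theta_0,x\rangle\le\beta_0\}$ with $\|\theta_0\|=1$. If the prior density of $(\theta,\beta)$ is bounded below near the true value, the prior mass condition of Theorem 3 holds with $\rho=p+1$.

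The weights need not be step functions. The monotone functions of a real covariate with values in $[0,1]$, increasing or decreasing, form a Glivenko–Cantelli class. Suppose that the prior has full $L^1$ support in this class, $H$ is balanced and there is one true threshold. By Theorem 1, the posterior concentrates near non-constant step functions that jump at that threshold.

## 6 Conclusions

Under Conditions 1 and 2, whether the GANTR model locates a threshold depends on how the subpopulations are tied to the latent risks. One risk per subpopulation can be inconsistent even under proportional hazards. An unknown mixture per subpopulation is consistent for all pairs of curves exactly when the scores are balanced. The change adds two parameters and leaves the form of the likelihood (2) intact.

Our results concern the location of the subpopulations. They make no claim about the fitted survival curves or the coverage of credible sets. For $K\ge3$, Theorem 1 does not exclude that some distinct subpopulations are merged. The proofs use the independence of censoring and covariate, and we leave covariate-dependent censoring open.

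## Supplementary material: proofs

The letters $c$ and $B$ denote small and large positive constants that may change from line to line. We write $v_-=\min\{v_1,v_2\}$, $v_+=\max\{v_1,v_2\}$, $r(t)=\mathbb P(T\ge t)$ and

$$\pi_k(t)=\mathbb P(X\in A_k\mid T\ge t)=\frac{p_kS_k(t)}{\sum_jp_jS_j(t)}.$$

Condition 2 has three consequences that we use repeatedly.

- Since $r(\tau)>0$, almost surely $R(\tau)\ge cn$ for all large $n$.
- Given the subpopulation, $X$ is independent of $(T,J)$. Hence $\bar w=\sum_ku_k\pi_k$, where $u_k=\mathbb E\{w(X)\mid X\in A_k\}$.
- Deaths in $A_k$ have the subdensity $r\pi_k\lambda_k$, which is almost everywhere positive on $[0,\tau]$.

By Condition 1, $0<\mathbb E_H(v_-/v_+)\le h\le\mathbb E_H(v_+/v_-)<\infty$, and $L$ is smooth on $[0,1]^2$. Write $L_1,L_2$ for its partial derivatives. Its second derivative in the first argument is $-\varphi'(q)^2/h^2$, so

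$$L(\omega',q)\le L(\omega,q)+(\omega'-\omega)L_1(\omega,q)-c\,(\omega'-\omega)^2\varphi'(q)^2.\tag{3}$$

### S.1 Proof of Proposition 1

At a death time $T_i$, abbreviate $\boldsymbol R=\boldsymbol R(T_i)$ and $R=R(T_i)$. Then

$$\psi(\boldsymbol R)-\psi(\boldsymbol R-\boldsymbol f_i)=\gamma\int_0^1\mathbb E_H\frac{\langle\boldsymbol f_i,\boldsymbol v\rangle}{\alpha+\langle\boldsymbol R-s\boldsymbol f_i,\boldsymbol v\rangle}\,ds.\tag{4}$$

The denominator is at least $(R-1)v_-$. It differs by at most $\alpha+v_+$ from $\langle\boldsymbol R,\boldsymbol v\rangle\ge Rv_-$. Replacing it by $\langle\boldsymbol R,\boldsymbol v\rangle$ therefore changes the fraction by at most $v_+(\alpha+v_+)/\{R(R-1)v_-^2\}$. So (4) equals

$$\frac\gamma R\,h\big(w(X_i),\hat w(T_i)\big)\{1+O(1/R)\},$$

uniformly in $w$. Moreover,

$$\mathbb E_H\log(v_-/\alpha)\le\gamma^{-1}\psi(\boldsymbol R(t))-\log R(t)\le\mathbb E_H\log(1+v_+/\alpha).$$

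Since $R(t)\ge cn$, the first claim follows with

$$\kappa_n=\sum_iJ_i\log\{\gamma/R(T_i)\}-\gamma\int_0^\tau\log R(t)\,dt.$$

For the second claim we use Theorem 3 of van der Vaart and Wellner (2000): a continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope. Applied to $w(X)\mathbb 1\{T\ge t\}$, it gives $\sup_{w,t}|\hat w(t)-\bar w(t)|\to0$ almost surely. As $L$ is Lipschitz, we may replace $\hat w$ by $\bar w$ in $n^{-1}\ell_n$. The functions $\bar w$ lie in the compact set $\{\sum_ku_k\pi_k:u\in[0,1]^K\}$ of $C[0,\tau]$, which is Glivenko–Cantelli. A second application, to $JL(w(X),\bar w(T))$, proves the claim. ∎

Apply the last step to a countable dense subset of $C([0,1]^2)$ and use the Arzelà–Ascoli theorem. This shows that, outside a single null set, the convergence is also uniform over any bounded, uniformly Lipschitz family of functions $L$. We need this in S.6.

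### S.2 Proof of Lemma 1

Almost everywhere, $\pi_k'=-\pi_k(\lambda_k-\sum_j\pi_j\lambda_j)$, and so $\bar w'=-\sum_k\pi_k\lambda_k(u_k-\bar w)$. The left side of the identity therefore equals

$$\int_0^\tau r\,G'(\bar w)\sum_k\pi_k\lambda_k(u_k-\bar w)\,dt=-\int_0^\tau r(t)\,\frac{d}{dt}G(\bar w(t))\,dt=-\mathbb E\int_0^T\frac{d}{dt}G(\bar w(t))\,dt.\qquad∎$$

### S.3 Proof of Theorem 1

*Step 1: the maximum is positive.* The map $u\mapsto M(w_u)$ is continuous, so it has a maximum $M^*$ and $U^*$ is compact. Choose $q_0\in[0,1]$ with $\varphi'(q_0)=0$. Since the $S_k$ are distinct, some $\pi_k$ is not constant.

Let $g$ be $\mathbb 1_{A_k}$ or $1-\mathbb 1_{A_k}$. Let $w=q_0+\epsilon g$, with $\epsilon$ small and of a sign that keeps $w$ in $[0,1]$. Uniformly in $(X,T)$,

$$L\big(w(X),\bar w(T)\big)=\epsilon^2\varphi''(q_0)\{g(X)-\bar g(T)\}\bar g(T)+O(|\epsilon|^3).$$

Lemma 1 with $G(x)=x^2/2$ gives

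$$M(w)=\tfrac12\epsilon^2|\varphi''(q_0)|\,\{\mathbb E\,\bar g(T)^2-\bar g(0)^2\}+O(|\epsilon|^3).$$

The braces for the two choices of $g$ satisfy

$$(1-p_k)\{\mathbb E\pi_k(T)^2-p_k^2\}+p_k\{\mathbb E(1-\pi_k(T))^2-(1-p_k)^2\}=\mathbb E\{\pi_k(T)-p_k\}^2>0.$$

One of them is therefore positive, and $M^*>0$. Since $M$ vanishes on constant weights, no vector in $U^*$ has all entries equal.

*Step 2: averaging within subpopulations increases $M$.* Put

$$\Gamma_k(u)=\mathbb E[J\varphi'(\bar w_u(T))^2\mid X\in A_k],$$

which is continuous in $u$. If $\Gamma_k(u)=0$, then $\varphi'(\bar w_u(t))=0$ for almost every $t$, and so $M(w_u)=0$. Hence every $\Gamma_k$ is positive on $U^*$.

Let $w$ be any weight and let $u$ be its vector of subpopulation means, so that $\bar w=\bar w_u$. Apply (3) with $\omega=u_k$ and $\omega'=w(X)$. The linear term has mean zero by conditional independence, and we obtain

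$$M(w)\le M(w_u)-c\sum_kp_k\,\Gamma_k(u)\operatorname{Var}\{w(X)\mid X\in A_k\}.\tag{5}$$

*Step 3: concentration.* Suppose that $M(w^{(j)})\to M^*$. Along a subsequence the vectors of means converge to some $u$. By (5), $u\in U^*$ and the conditional variances tend to zero, so $w^{(j)}\to w_u$ in $L^1$. Thus, for each $\varepsilon>0$, there is $\eta>0$ such that $M\le M^*-3\eta$ on the event in the theorem.

The functional $M$ is Lipschitz in $L^1$, so $\Pi(M>M^*-\eta)>0$. By Proposition 1, the posterior probability of the event is at most $e^{-2\eta n+o(n)}/\Pi(M>M^*-\eta)$. ∎

### S.4 Proof of Theorem 3, and of i) ⇒ iii) in Theorem 2

Write $d(A)=\mathbb P(X\in A\triangle A_1)$. Whenever $d(A)>1/2$, replace $(A,u_1,u_2)$ by $(A^c,u_2,u_1)$. This preserves the weight, the VC property and the independent uniform law of $u$. We may thus assume that $d(A)\le1/2$.

*Step 1: localization.* We claim that, for every $\varepsilon>0$, the set

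$$E_\varepsilon=\{(A,u):d(A)\le\varepsilon,\ \operatorname{dist}(u,U^*)\le\varepsilon\}$$

has posterior probability tending to one almost surely. Theorem 1 applies, and $\Delta_*=\min_{u\in U^*}|u_1-u_2|>0$.

Suppose that $\mathbb E|w_{A,u}-w_{u^*}|\le\varepsilon'$ with $u^*\in U^*$. Then each $u_k^*$ is within $\varepsilon'/p_k$ of $u_1$ or of $u_2$. For small $\varepsilon'$, these distances are below $\Delta_*/2$ and the two matches are different. If $u_1$ matches $u_1^*$, then $|w_{A,u}-w_{u^*}|\ge\Delta_*/2$ on $A\triangle A_1$, so $d(A)\le2\varepsilon'/\Delta_*$. The opposite matching gives $1-d(A)\le2\varepsilon'/\Delta_*$, which is impossible for small $\varepsilon'$. This proves the claim.

*Step 2: the effect of misclassification.* Let $F_A=\{i:X_i\in A\triangle A_1\}$, so that $N_A=|F_A|$. Define

$$\Psi_u(t)=\mathbb E\big[J\,\mathbb 1\{T\le t\}\,L_2(w_u(X),\bar w_u(T))/r(T)\big].$$

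For an observation $Z=(T,J,X)$ with $X\in A_k$, let $k'$ be the other index and put

$$\xi_u(Z)=J\{L(u_{k'},\bar w_u(T))-L(u_k,\bar w_u(T))\}+(u_{k'}-u_k)\Psi_u(T).$$

This function is bounded, and it is Lipschitz in $u$ uniformly in $Z$. We claim that, almost surely for large $n$ and uniformly in $(A,u)$,

$$\Big|\ell_n(w_{A,u})-\ell_n(w_u)-\sum_{i\in F_A}\xi_u(Z_i)\Big|\le N_A\{o(1)+BN_A/n\}.\tag{6}$$

Let $e_j=w_{A,u}(X_j)-w_u(X_j)$, which vanishes outside $F_A$. Then

$$\hat w_{A,u}(t)-\hat w_u(t)=R(t)^{-1}\sum_je_j\mathbb 1\{T_j\ge t\}=O(N_A/n).$$

Change the two arguments of $L$ in turn. Changing the first affects only the terms with $i\in F_A$. Since $\hat w_u\to\bar w_u$ uniformly, it produces the first part of $\xi_u$, up to the error allowed in (6). For the second argument, a Taylor expansion and an exchange of sums give $\sum_{j\in F_A}e_j\hat\Psi_u(T_j)+O(N_A^2/n)$, where

$$\hat\Psi_u(t)=\sum_iJ_i\mathbb 1\{T_i\le t\}\,L_2(w_u(X_i),\hat w_u(T_i))/R(T_i).$$

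As in S.1, $\hat\Psi_u(t)\to\Psi_u(t)$ almost surely, uniformly in $(u,t)$. This proves (6). In particular,

$$|\ell_n(w_{A,u})-\ell_n(w_u)|\le BN_A.\tag{7}$$

*Step 3: negative drift.* Fubini's theorem gives

$$p_k\mathbb E\{\Psi_u(T)\mid X\in A_k\}=\mathbb E[JL_2(w_u(X),\bar w_u(T))\pi_k(T)].$$

Therefore

$$\frac{\partial}{\partial u_k}M(w_u)=p_k\,\mathbb E\big[JL_1(u_k,\bar w_u(T))+\Psi_u(T)\mid X\in A_k\big].$$

Let $u\in U^*$. Moving $u_k$ towards $u_{k'}$ keeps $u$ in the square, so $(u_{k'}-u_k)\,\partial M(w_u)/\partial u_k\le0$. Combining this with (3) gives

$$\mathbb E\{\xi_u(Z)\mid X\in A_k\}\le-c\,(u_1-u_2)^2\,\Gamma_k(u).$$

By compactness, the right side is at most $-4\eta$ on $U^*$, for some $\eta>0$ and both $k$.

Choose a finite set $U_0\subset U^*$ and a small $\varepsilon$ with two properties on $E_\varepsilon$. First, every $\xi_u$ is uniformly within $\eta$ of some $\xi_{u'}$ with $u'\in U_0$. Second, the braces in (6) are eventually at most $\eta$. The latter is possible because $\sup_A|N_A/n-d(A)|\to0$.

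Condition on the covariates. For any index set $F$ determined by them, Hoeffding's inequality gives

$$\mathbb P\Big(\max_{u'\in U_0}\sum_{i\in F}\xi_{u'}(Z_i)>-3\eta|F|\;\Big|\;X_1,\dots,X_n\Big)\le|U_0|e^{-c|F|}.$$

For a VC class, Sauer's lemma bounds the number of distinct sets $F_A$ by a power of $n$. In this case take $m_n=B_0\log n$ with $B_0$ large.

In the threshold problem take also $\varepsilon<\min\{\beta_0,1-\beta_0\}$. Then every set occurring in $E_\varepsilon$ has the form $(0,\beta]$, and there are at most two sets $F_A$ of each size. In this case let $m_n\to\infty$ be arbitrary.

In both cases a union bound shows that, with probability tending to one,

$$\ell_n(w_{A,u})\le\ell_n(w_u)-\eta N_A\quad\text{for all }(A,u)\in E_\varepsilon\text{ with }N_A\ge m_n.\tag{8}$$

*Step 4: the posterior.* Use Proposition 1, with (8) in the numerator and (7) in the denominator of the posterior. The factor $\int e^{\ell_n(w_u)}du$ cancels, leaving

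$$\Pi(E_\varepsilon,\,N_A\ge m_n\mid\mathcal D)\le B\,\frac{\int\mathbb 1\{d(A)\le\varepsilon,\,N_A\ge m_n\}\,e^{-\eta N_A}\,\Pi(dA)}{\int e^{-BN_A}\,\Pi(dA)}.\tag{9}$$

Let $\mathcal A_n=\{A:d(A)\le1/n\}$. The prior average of $N_A$ over $\mathcal A_n$ has expectation at most one. By Jensen's inequality, the denominator is at least $\Pi(\mathcal A_n)e^{-O_P(1)}$. In Theorem 3, the bound (9) is therefore $O_P(n^{\rho-\eta B_0})$, which tends to zero for large $B_0$.

In the threshold problem, $\Pi(\mathcal A_n)\ge c/n$ and $N_A$ is binomial with parameters $n$ and $|\beta-\beta_0|$. Since $\int_0^1\binom nmx^m(1-x)^{n-m}dx=1/(n+1)$, the numerator has expectation at most $Bn^{-1}\sum_{m\ge m_n}e^{-\eta m}$. So (9) tends to zero in probability.

Finally, we may assume that $s_n=o(n)$. With probability tending to one, each of the two intervals of length $s_n/n$ adjacent to $\beta_0$ contains at least $s_n/2$ covariates. On $E_\varepsilon$, the inequality $|\beta-\beta_0|>s_n/n$ then implies $N_A\ge s_n/2$. Take $m_n=s_n/2$. ∎

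### S.5 Completion of the proof of Theorem 2

Clearly iii) implies ii). Suppose that $H$ is not balanced. If $v_1=v_2$ almost surely, then $l$ is constant and ii) fails. Otherwise, concavity gives $|\varphi'|\ge c$ on $[0,1]$, and we construct a pair $S_1,S_2$ at which ii) fails.

Let the survival function of the whole population be $e^{-t}$. This fixes the law of $(T,J)$. Choose $g\in C^1[0,\tau]$ with $g(0)=0$, $\|g\|_\infty=1$ and $\mathbb Eg(T)=0$, for instance a combination of $t$ and $t^2$. On $[0,\tau]$ set

$$S_1(t)=e^{-t}\Big\{1+\frac{\epsilon g(t)}{\beta_0}\Big\},\qquad S_2(t)=e^{-t}\Big\{1-\frac{\epsilon g(t)}{1-\beta_0}\Big\}.$$

Condition 2 holds for small $\epsilon>0$. The constants $c$ and $B$ below do not depend on $\epsilon$.

We have $q_\beta(t):=\mathbb P(X\le\beta\mid T\ge t)=\beta+\epsilon\vartheta_\beta g(t)$ for some $\vartheta_\beta\in[0,1]$. Let $\hat q_\beta$ be its sample version. Quadrants form a VC class, so $\sup_{\beta,t}|\hat q_\beta(t)-q_\beta(t)|=O_P(n^{-1/2})$. Consider the log-rank statistic

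$$V_n(\beta)=\sum_iJ_i\{\mathbb 1(X_i\le\beta)-\hat q_\beta(T_i)\}.$$

By Lemma 1 with $G(x)=x$, the variable $J\{\mathbb 1(X\le\beta)-q_\beta(T)\}$ has mean $\beta-\mathbb Eq_\beta(T)=0$. Apart from the VC class $J\mathbb 1(X\le\beta)$, these variables involve only bounded multiples of $J$ and $Jg(T)$. Hence $W_n=n^{-1/2}\sup_\beta|V_n(\beta)|=O_P(1)$.

Put $\Delta=u_1-u_2$. Then $\ell_n=\sum_iJ_i\log(1+x_i)$, where

$$x_i=\Delta\,\{\mathbb 1(X_i\le\beta)-\hat q_\beta(T_i)\}\,\varphi'(u_2+\Delta\hat q_\beta(T_i)).$$

Since $1+x_i$ is bounded away from zero and infinity,

$$x_i-Bx_i^2\le\log(1+x_i)\le x_i-cx_i^2.$$

Take $4\epsilon$ smaller than the distance from $I$ to $\{0,1\}$. With probability tending to one, $|\hat q_\beta-\beta|\le2\epsilon$ everywhere and $\sum_iJ_i\ge cn$. On this event, uniformly in $\beta\in I$ and $u$,

$$\Big|\sum_iJ_ix_i-\Delta\,\varphi'(u_2+\Delta\beta)V_n(\beta)\Big|\le B\epsilon n\Delta^2,\qquad cn\Delta^2\le\sum_iJ_ix_i^2\le Bn\Delta^2.$$

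Fix $\epsilon$ small enough for the error $B\epsilon n\Delta^2$ to be absorbed by the quadratic term. We obtain

$$-B\sqrt n|\Delta|W_n-Bn\Delta^2\le\ell_n\le B\sqrt n|\Delta|W_n-cn\Delta^2.$$

The prior density of $\Delta$ is $1-|\Delta|$. Integrating over $u$ gives, for every $\beta\in I$,

$$c\,e^{-BW_n}\le\sqrt n\int e^{\ell_n}\,du\le B\,e^{BW_n^2}.$$

By Proposition 1, the density of the posterior of $\beta$ with respect to its prior is bounded by a quantity that is $O_P(1)$. Choose $B'$ that exceeds this quantity with probability at least $1/2$ for all large $n$. A neighbourhood of $\beta_0$ of prior mass below $1/(2B')$ then has posterior mass below $1/2$, with probability at least $1/2$. So ii) fails. ∎

### S.6 Proofs of Lemma 2 and Theorem 4

*Proof of Lemma 2.* The inequality $\log(1+x)\le x$ and Lemma 1 with $G=\varphi$ give

$$M(w)\le\varphi(\bar w(0))-\mathbb E\varphi(\bar w(T)).$$

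Since $\varphi$ is non-increasing on $[1/2,1]$, part i) follows.

For part ii), put $a_1(q)=h(1,q)$ and $a_2(q)=h(0,q)$. Then $qa_1+(1-q)a_2=1$ and $a_1-a_2=\varphi'$. Define

$$k(q)=q\log a_1+(1-q)\log a_2,\qquad b(q)=\log(a_1/a_2).$$

Concavity of the logarithm gives $k\le0$ and $L(\omega,q)\ge k(q)+(\omega-q)b(q)$. Using $J\le1$ and Lemma 1 with $G'=b$, we find

$$M(w)\ge\mathbb E\,Q(\bar w(T)),\qquad Q(q)=k(q)-\int_{1/2}^qb(s)\,ds.$$

Exchangeability gives $a_1(1/2)=a_2(1/2)=1$, so $Q(1/2)=0$. Let

$$\chi(q)=\mathbb E_H\frac{v_1v_2}{\{qv_1+(1-q)v_2\}^2}>0.$$

Differentiation gives $qa_1'=\chi-a_1$ and $(1-q)a_2'=a_2-\chi$. Hence

$$Q'=\frac{qa_1'}{a_1}+\frac{(1-q)a_2'}{a_2}=-\frac{\chi\,\varphi'}{a_1a_2}.$$

This has the sign of $q-1/2$, so $Q(q)>0$ for $q\ne1/2$. Finally, $\bar w$ is continuous and not constant, and $T$ has full support in $[0,\tau]$. Therefore $\mathbb EQ(\bar w(T))>0$. ∎

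*Proof of Theorem 4.* Let $w^\beta=\mathbb 1_{(0,\beta]}$, and indicate dependence on the scores by a subscript $H$. We have

$$\bar w^\beta=\frac{\beta}{\beta_0}\,\pi_1\quad(\beta\le\beta_0),\qquad \bar w^\beta=\pi_1+\frac{\beta-\beta_0}{1-\beta_0}\,(1-\pi_1)\quad(\beta\ge\beta_0).$$

The function $\pi_1$ is non-increasing and not constant, and $\pi_1(\tau)=\beta_0/(2\beta^*)>1/2$. By Lemma 2 i), $M_H(w^\beta)\le0$ for all $\beta\ge\beta^*$ and all exchangeable $H$. By Lemma 2 ii), $M_H(w^{1/2})>0$ whenever $H(v_1\ne v_2)>0$.

We first bound the likelihood uniformly in $H$. Almost surely for large $n$, each side of every $\beta\in I$ has at least $cn$ individuals at risk throughout $[0,\tau]$, with $c$ free of $H$. The denominator in (4) is then at least $\{1-1/(cn)\}\langle\boldsymbol R,\boldsymbol v\rangle$. The exponential factor in (2) is at most one. Hence

$$\log l_H(w^\beta)\le\kappa_n+\ell_{n,H}(w^\beta)+\gamma\tau\log n+B,$$

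with $B$ free of $H$.

On $\{0,1\}\times[c,1-c]$, every exchangeable $H$ satisfies $1/2\le h_H\le1/c$ and $|\partial L_H/\partial q|\le1/c$. The lower bound holds because $H(v_1\ge v_2)=H(v_2\ge v_1)\ge1/2$. The other two follow from $qv_1+(1-q)v_2\ge cv_+$. These restrictions of $L_H$ extend to a bounded, uniformly Lipschitz family on the square. By the remark after S.1, almost surely

$$\sup_H\ \sup_{\beta\in I,\ \beta\ge\beta^*}\log l_H(w^\beta)\le\kappa_n+o(n).\tag{10}$$

Now choose $\eta>0$ such that the set $\{H:M_H(w^{1/2})>2\eta\}$ has positive prior mass. For each $H$ in it, Proposition 1 and continuity of $M_H(w^\beta)$ in $\beta$ give

$$e^{-\kappa_n-\eta n}\int l_H(w^\beta)\,\Pi(d\beta)\to\infty,$$

outside a null set that does not depend on $H$. By Fatou's lemma, the normalizing constant of the posterior eventually exceeds $e^{\kappa_n+\eta n}$. Together with (10), this proves the theorem. Comparing (10) with the likelihood at $\beta=1/2$ for one such $H$ proves the remark on maximizers. ∎
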